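\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\os}{os}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Least-Squares Neural Network (LSNN) Method\\ for Planar Advection-Reaction Equation:\\[1mm]
Depth and Gibbs Phenomenon under a Path-Norm Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

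\begin{document}
\maketitle

\begin{abstract}
Computations with the least-squares ReLU neural network (LSNN) method in \cite{CCL} indicate that three-layer networks resolve non-constant jumps without overshoot, even along curved interfaces. This paper proves a statement of this kind in two dimensions. We take smooth coefficients and one smooth interface crossing the boundary transversally, leave the widths free, and bound the path norm by $R$. We study networks that minimize the exact least-squares functional up to a factor $1+o(1)$ as $R\to\infty$. If the interface is a graph with nonvanishing curvature, then the overshoot of three-layer networks tends to zero in the maximum norm, and their transition layers converge along subsequences to monotone profiles given by obstacle problems. Two-layer networks, in contrast, overshoot by a fixed fraction of the jump whenever the interface is not straight. For parallel flow through a rectangle with nonnegative reaction, every depth of at least three produces a linear ramp. For an interface of arbitrary smooth shape, the overshoot is small at most depths.
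\end{abstract}

\section{Introduction}

A jump in the inflow data of a linear advection-reaction equation is carried through the domain along a streamline, and the reaction term changes its size on the way. Continuous approximations of such a solution tend to overshoot near the interface. This is the Gibbs phenomenon. It is observed for least-squares finite elements \cite{DMMO}, and one line of work seeks to remove it by minimizing in $L^1$ instead of $L^2$ \cite{Guermond,HRZ}.

The least-squares ReLU neural network (LSNN) method of Cai, Chen, and Liu \cite{CChL} keeps the $L^2$ functional and changes the approximating class. Cai, Choi, and Liu gave error estimates for constant jumps in \cite{CCL0} and studied non-constant jumps in \cite{CCL}. The experiments in \cite{CCL} show no oscillation for three-layer networks, including along a parabolic interface, and a poor approximation by a two-layer network along a bent one. More recent work gives convergence rates for a neural method at shocks \cite{CLL} and trial classes with built-in jumps \cite{Zhang}. We know of no proof that minimizing the least-squares functional over ReLU networks avoids the Gibbs phenomenon.

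An error estimate cannot supply such a proof. The functional involves no derivative across the flow, so a spike of height one and width $h$ along a streamline costs only $O(h)$. We therefore bound the size of the weights, and we measure it by the path norm \cite{NTS,EW}. Even then, networks with the optimal order of convergence can have any prescribed overshoot (Remark~\ref{rem:order}). The question is decided by the sharp constant in the error.

The main purpose of this paper is to show that, in this model, the answer at a curved interface depends on the depth. We work in two dimensions, with smooth coefficients and one smooth interface (Assumption~\ref{ass}). The widths are free, the path norm is at most $R$, and the exact functional is minimized up to a factor $1+o(1)$ as $R\to\infty$. As in \cite{CCL}, a network with $L$ layers has $L-1$ hidden layers.
\begin{itemize}
\item With three layers, and an interface that is a graph with nonvanishing curvature, the overshoot tends to zero uniformly and every limiting transition profile is monotone (Theorem~\ref{thm:three}). No sign condition on the reaction is needed.
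\item With two layers, and any interface that is not straight, the overshoot stays above a positive constant (Theorem~\ref{thm:two}).
\end{itemize}
Along such a graph, three is therefore the smallest depth without the Gibbs phenomenon. It is the depth used in \cite{CCL}. We also determine the profile and the sharp constant for parallel flow through a rectangle with nonnegative reaction (Theorem~\ref{thm:straight}), and we bound the overshoot averaged over depths for interfaces of any smooth shape (Theorem~\ref{thm:most}).

The weight norm of a two-layer network was identified with a total variation of the slope in one dimension in \cite{SESS}, and with a norm of the Radon transform in higher dimensions in \cite{OWSS}. Norm-constrained networks with two and three layers are known to differ in approximation and sample complexity \cite{OWSS,POWSS,Maiale}. We have no formula for the three-layer norm, and the proof of Theorem~\ref{thm:three} does without one. It follows the compactness-and-recovery pattern of $\Gamma$-convergence \cite{Braides}, but builds the competitor out of the neurons of the given network. Those neurons bound the total variation of the slope across the layer. An obstacle problem finds the best profile under the resulting slope bound, and this profile is monotone. We then realize it at the same leading-order norm, by sliding the first-layer breaking lines along the interface and letting the second-layer biases vary.

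Section~\ref{sec:form} sets up the problem and the constrained method. Section~\ref{sec:est} contains the overshoot estimates, and Section~\ref{sec:test} applies them to test problems of \cite{CCL}. Section~\ref{sec:concl} states what remains open. The construction of the competitor is given in the Appendix.

\section{Problem formulation and the norm-constrained LSNN method}\label{sec:form}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with outward normal $\bm n$, and let $\bb$, $\gamma$, and $f$ be smooth. Throughout, a function is smooth on a set if it has a $C^\infty$ extension to a neighborhood of that set. With $\Gamma_-=\{\bx\in\partial\Omega:\bb\cdot\bm n<0\}$ and $u_\bb=\bb\cdot\nabla u$, the problem is
\begin{equation}\label{pde}
u_\bb+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-,
\end{equation}
and its least-squares (LS) functional is
\[
\cL(v)=\int_\Omega(v_\bb+\gamma v-f)^2+\int_{\Gamma_-}|\bb\cdot\bm n|\,(v-g)^2 .
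\]
It is convex and continuous on $H^1(\Omega)$. Let $H$ be the Heaviside function and $\sigma(t)=\max\{t,0\}$.

\begin{assumption}\label{ass}
The solution $u$ is smooth on $\bar\Omega\setminus I$, where $I$ is a curve. There is a smooth diffeomorphism $X(s,r)$, defined near a rectangle $Q=[0,1]\times[-r_0,r_0]$, with the following properties.
\begin{enumerate}
\item[(i)] $I=X([0,1]\times\{0\})$, the vector $\partial_sX$ is a positive multiple of $\bb$, and $X(s,r)\in\Omega$ exactly when $0<s<1$.
\item[(ii)] In the tube $X(Q)$ we have $u=u_-+A\,H(r)$, where $u_-$ and $u_-+A$ are smooth solutions of the differential equation in \eqref{pde} and $A>0$.
\end{enumerate}
\end{assumption}

This assumption is in force in the whole paper. It describes a streamline that starts at a jump of $g$, has no stagnation point, and crosses $\partial\Omega$ transversally at two smooth boundary points. The sign of $A$ is fixed by orienting $r$. The jump satisfies $A_\bb+\gamma A=0$, so it is in general non-constant. We identify functions on the tube with functions on $Q$, and write $A(s)=A(s,0)$.

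For a Lipschitz function $v$, define its normalized values and its \emph{overshoot} by
\[
w=\frac{v-u_-}{A}\ \text{ on }Q,\qquad \os(v)=\max_Q\ \dist\big(w,[0,1]\big).
\]
Thus $\os(v)$ measures, relative to the local jump, how far $v$ leaves the range between the two smooth branches of $u$. In the tube $v_\bb+\gamma v-f=Aw_\bb$, and at its inflow end $v-g=A(w-H)$. Hence there are smooth positive functions $a$ and $a_0$ such that
\begin{equation}\label{tube}
\cL(v)\ge\int_{-r_0}^{r_0}J_r\big(w(\cdot,r)-H(r)\big)\,dr,\qquad
J_r(e)=\int_0^1a(s,r)\,e'(s)^2\,ds+a_0(r)\,e(0)^2,
\end{equation}
with equality if $v=u$ outside the tube. We write $J_r(\cdot,\cdot)$ for the associated bilinear form. Note that
\begin{equation}\label{sup}
\max|e|^2\le C\,J_r(e).
\end{equation}

A \emph{profile} is a continuous function $G(s,z)$ on $[0,1]\times\R$. Its energy is
\[
\cE(G)=\int_\R J_0\big(G(\cdot,z)-H(z)\big)\,dz\in[0,\infty].
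\]
Let $\chi(r)$ be any smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $(-r_0,r_0)$. Then $\hat u=u-\chi AH$ is smooth on $\bar\Omega$. If $G$ is Lipschitz and equals $H$ for large $|z|$, then \eqref{tube} gives, as $\delta\to0$,
\begin{equation}\label{layer}
\cL(u^G_\delta)=\delta\big(\cE(G)+o(1)\big),\qquad\text{where}\quad u^G_\delta=\hat u+\chi A\,G(s,r/\delta).
\end{equation}
For small $\delta$, the function $u^G_\delta$ does not depend on $\chi$.

Consider a ReLU network $\R^2\to\R$ with $L$ layers and weight matrices $\bm\omega^{(1)},\dots,\bm\omega^{(L)}$. Let $\mathbf w^{(1)}_i$ be the rows of $\bm\omega^{(1)}$. The \emph{path norm} of the network is
\[
\sum_{i_1,\dots,i_{L-1}}\big|\omega^{(L)}_{i_{L-1}}\big|\cdots\big|\omega^{(2)}_{i_2i_1}\big|\,\big|\mathbf w^{(1)}_{i_1}\big|,
\]
where the last factor is a Euclidean length. Let $\cM_L(R)$ be the set of functions represented by $L$-layer networks with path norm at most $R$, with arbitrary biases and arbitrary finite widths. Let $\cM_1(1)$ be the set of affine functions with gradient of length at most one. By the homogeneity of $\sigma$,
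\begin{equation}\label{rec}
\cM_{L+1}(R)=\Big\{c_0+\sum_jc_j\,\sigma(\zeta_j):\ \zeta_j\in\cM_L(1),\ \sum_{j\ge1}|c_j|\le R\Big\}.
\end{equation}
In particular, $\cM_L(R)$ is convex and its members are $R$-Lipschitz. For $L=2$, the constraint is equivalent to a bound on the sum of the squared weights \cite{NTS}. Put
\[
E_L(R)=\inf_{v\in\cM_L(R)}\cL(v).
\]
We call $(v_k)$ a sequence of \emph{asymptotic minimizers of depth $L$} if
\[
R_k\to\infty,\qquad v_k\in\cM_L(R_k),\qquad \cL(v_k)\le(1+o(1))\,E_L(R_k).
\]

It is convenient to use limits of networks as competitors. For $v\in H^1(\Omega)$, let $[v]_L\in[0,\infty]$ be the infimum of all $R$ such that $v$ lies in the $H^1(\Omega)$ closure of $\cM_L(R)$. Then $[v]_L\le R$ implies $E_L(R)\le\cL(v)$. The following facts are standard; compare \cite{EW,OWSS,SESS}.

\begin{proposition}\label{prop:norm}
\begin{enumerate}
\item[(a)] The functional $[\cdot]_L$ is a lower semicontinuous extended seminorm on $H^1(\Omega)$ and vanishes on constants. Moreover $[v]_{L+1}\le[v]_L$ and $[\sigma(v)]_{L+1}\le[v]_L$.
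\item[(b)] If $v(\bx)=q(\bm e\cdot\bx)$ with $|\bm e|=1$ and $q$ Lipschitz, then $[v]_2\le\sup|q'|+\Var q'$. Both terms are taken over any interval containing $\bm e\cdot\bar\Omega$.
\item[(c)] If $\Psi$ is smooth and supported in a fixed disc, and $T$ is an affine map of $\R^2$, then $[\Psi\circ T]_2\le C\|\Psi\|_{C^5}\|\nabla T\|$. In particular, $[v]_2<\infty$ if $v$ is smooth on $\bar\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{rec}, the continuity of $v\mapsto\sigma(v)$ on $H^1(\Omega)$, and the identity $v=\sigma(v+C)-C$, which holds on $\Omega$ for a network $v$ and large $C$. For (b), interpolate $q$ by linear splines. For (c), Fourier inversion in polar coordinates gives
\[
\Psi(\bx)=\int_{|\bm e|=1}q_{\bm e}(\bm e\cdot\bx)\,d\bm e,\qquad
q_{\bm e}(y)=\frac1{8\pi^2}\int_\R|\lambda|\,\widehat\Psi(\lambda\bm e)\,e^{i\lambda y}\,d\lambda .
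\]
The derivatives of $\widehat\Psi$ of order at most two are bounded by $C\|\Psi\|_{C^5}(1+|\lambda|)^{-5}$. Two integrations by parts give $|q_{\bm e}'(y)|+(1+y^2)|q_{\bm e}''(y)|\le C\|\Psi\|_{C^5}$. Now apply (b) to $q_{\bm e}(\bm e\cdot T\bx)$ and integrate, using (a).
\end{proof}

\section{Overshoot estimates}\label{sec:est}

\subsection{Transition profiles}

In \cite{CCL}, a non-constant jump is produced by differences of nearly equal neurons. The next lemma is a second-layer version of this idea that keeps track of the leading constant.

\begin{lemma}\label{lem:split}
Let $F(\bx,y)$ be smooth on $\bar\Omega\times\R$. Suppose that there are constants $T$, $c$, and $m$ such that, for all $\bx\in\bar\Omega$,
\[
F_y=0\ \text{ for }y\le-T,\qquad F_y=c\ \text{ for }y\ge T,\qquad \int_\R|F_{yy}|\,dy<m .
\]
Then $[F(\cdot,\zeta(\cdot))]_3\le m[\zeta]_2+C$ for every $\zeta\in H^1(\Omega)$, with $C$ independent of $\zeta$.
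\end{lemma}

\begin{proof}
For small $\varepsilon>0$ there is a smooth function $k(\bx)>0$ such that $\varrho=(F_{yy}^2+\varepsilon^2)^{1/2}+k$ has integral $m$ over $-T\le y\le T$. The densities $\varrho_\pm=(\varrho\pm F_{yy})/2$ are smooth and positive there, and have masses $m_\pm=(m\pm c)/2$. Let $b_\pm(\bx,\cdot):[0,1]\to[-T,T]$ be the inverse of $y\mapsto m_\pm^{-1}\int_{-T}^y\varrho_\pm$. It is smooth in both variables. By Taylor's formula,
\[
F(\bx,y)=F(\bx,-T)+m_+\int_0^1\sigma\big(y-b_+(\bx,\alpha)\big)\,d\alpha-m_-\int_0^1\sigma\big(y-b_-(\bx,\alpha)\big)\,d\alpha .
\]
Proposition~\ref{prop:norm} gives $[\sigma(\zeta-b_\pm(\cdot,\alpha))]_3\le[\zeta]_2+C$ uniformly in $\alpha$, and $m_++m_-=m$.
\end{proof}

Let $R\ge1$, $v\in\cM_L(R)$, and $\cL(v)\le1$. By \eqref{tube} and \eqref{sup}, $|v|\le C$ at some point of the tube. Since $v$ is $R$-Lipschitz,
\begin{equation}\label{lip}
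|w|+|\partial_rw|\le CR\quad\text{on }Q .
\end{equation}
The value $w(0,0)$ is at distance at least $1/2$ from $0$ or from $1$, so \eqref{lip} forces $\cL(v)\ge c/R$. In the other direction, let $G(z)$ be smooth and equal to $H$ for $|z|\ge1$. Apply Lemma~\ref{lem:split} to $F=\chi AG(y)$ and $\zeta=\tilde r/\delta$, where $\tilde r$ is smooth on $\bar\Omega$ and equals $r$ on $\supp\chi$. This gives $[u^G_\delta]_3\le C/\delta$. With \eqref{layer}, we obtain for large $R$
\begin{equation}\label{order}
E_L(R)\ge c/R\quad(L\ge2),\qquad E_L(R)\le E_3(R)\le C/R\quad(L\ge3).
\end{equation}
The constants in \eqref{lip} and \eqref{order} do not depend on $L$.

\begin{remark}\label{rem:order}
The profile $G$ just used may overshoot by any amount. Hence a bound $\cL(v)\le CE_3(R)$ on $v\in\cM_3(R)$, with an unspecified constant, does not exclude the Gibbs phenomenon.
\end{remark}

\begin{lemma}\label{lem:compact}
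Let $R_k\to\infty$, $v_k\in\cM_L(R_k)$, and $R_k\cL(v_k)\le C$. Along a subsequence, the functions $G_k(s,z)=w_k(s,z/R_k)$ converge locally uniformly to a profile $G$. This profile is uniformly Lipschitz in $z$, satisfies $G-H\to0$ uniformly in $s$ as $|z|\to\infty$, and has
\[
\cE(G)\le\liminf R_k\cL(v_k).
\]
If in addition $R_k\cL(v_k)\to\cE(G)$, then
\begin{equation}\label{unif}
\max_{(s,r)\in Q}\big|w_k(s,r)-G(s,R_kr)\big|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $j_k(z)=J_{z/R_k}(G_k(\cdot,z)-H(z))$ for $|z|\le r_0R_k$, and $j_k=0$ elsewhere. Then $\int j_k\le R_k\cL(v_k)\le C$, and $|\partial_zG_k|\le C$ by \eqref{lip}. With \eqref{sup}, this bounds $G_k$ on compact sets. Averaging over a $z$-interval of length $\varepsilon\le1$ gives
\[
|G_k(s,z)-G_k(s',z)|\le C\varepsilon+C\big(|s-s'|/\varepsilon\big)^{1/2}.
\]
The Arzel\`a--Ascoli theorem yields $G$. The energy inequality follows from weak lower semicontinuity on each strip $|z|\le K$.

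Let $|z|\ge K+1$ and $\varepsilon=\min\{1,|G_k(s,z)-H(z)|\}$. Then $|G_k(s,\cdot)-H|\ge\varepsilon/2$ on an interval of length $c\varepsilon$ outside $[-K,K]$. By \eqref{sup},
\begin{equation}\label{tail}
\varepsilon^3\le C\int_{|z|>K}j_k .
\end{equation}
The same argument applies to $G$ and gives its behavior at infinity. If $R_k\cL(v_k)\to\cE(G)$, then the upper limit of the integral in \eqref{tail} is at most the energy of $G$ in $|z|>K$. This tends to zero as $K\to\infty$, which proves \eqref{unif}.
\end{proof}

We call such a $G$ a \emph{limit profile of depth $L$}. Let $M(s)$ be the Lipschitz constant of $G(s,\cdot)$. The function $M$ is lower semicontinuous and bounded. It is also bounded below by a positive constant, because $G-H\to0$ uniformly at infinity. For $z\ge0$, let $e_z$ be the unique solution of the obstacle problem
\begin{equation}\label{obst}
\text{minimize }J_0(e)\quad\text{over all }e\in H^1(0,1)\text{ with }e\ge\tfrac12-zM\text{ on }[0,1].
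\end{equation}
Define $G^*(s,z)=1-e_z(s)$ and $G^*(s,-z)=e_z(s)$ for $z\ge0$.

\begin{lemma}\label{lem:obst}
We have $e_0=1/2$, and $e_z\to0$ uniformly as $z\to\infty$. For each $s$, the function $z\mapsto e_z(s)$ is nonnegative, nonincreasing, convex, and $M(s)$-Lipschitz. Moreover $\cE(G^*)\le\cE(G)$, with equality only if $G=G^*$.
\end{lemma}

\begin{proof}
We use the classical description of $e_z$ as a least supersolution \cite{KS}. Call $e$ a supersolution if $J_0(e,\psi)\ge0$ for all nonnegative $\psi\in H^1(0,1)$. Supersolutions form a convex cone that contains $e_z$ and the nonnegative constants. Testing with $\psi=\sigma(-e)$ shows that they are nonnegative.

Let $e$ be a supersolution that is admissible in \eqref{obst}, and put $\psi=\sigma(e_z-e)$. Since $e_z-\psi$ is admissible, $J_0(e_z,\psi)\le0$. Therefore $J_0(\psi)=J_0(e_z-e,\psi)\le0$, that is, $e_z\le e$. It follows that $e_0=1/2$ and that $e_z$ is nonincreasing in $z$. It is convex in $z$ because the obstacle is affine in $z$. A convex nonincreasing function that starts at $1/2$ and stays above $1/2-zM(s)$ is $M(s)$-Lipschitz. In particular, $G^*$ is continuous.

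For almost every $z>0$, the functions $e^+=1-G(\cdot,z)$ and $e^-=G(\cdot,-z)$ belong to $H^1(0,1)$, and their mean is admissible in \eqref{obst}. Hence
\[
J_0(e^+)+J_0(e^-)=2J_0\Big(\frac{e^++e^-}2\Big)+2J_0\Big(\frac{e^+-e^-}2\Big)\ge2J_0(e_z),
\]
with equality only if $e^+=e^-=e_z$. Integration in $z$ proves the last assertion. It also shows that the nonincreasing function $J_0(e_z)$ is integrable, so $e_z\to0$ uniformly by \eqref{sup}.
\end{proof}

\subsection{Three-layer networks}

Suppose that, in suitable Cartesian coordinates, $I$ is the graph of a smooth function whose second derivative does not vanish. Isometries and dilations of the plane only multiply $\cL$ and the path norm by constants. After such a change and a reparametrization of $s$, we have
\begin{equation}\label{convex}
X(s,0)=(s,\varphi(s)),\qquad\varphi''>0\ \text{ on }[0,1].
\end{equation}
The central step is that the improved profile $G^*$ can be attained with the same depth and, to leading order, the same norm. Its proof is in the Appendix.

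\begin{theorem}\label{thm:recovery}
Assume \eqref{convex}, and let $G$ be a limit profile of depth $3$. Then
\[
\limsup_{R\to\infty}R\,E_3(R)\le\cE(G^*).
\]
\end{theorem}

\begin{theorem}\label{thm:three}
Let $I$ be a graph with nonvanishing curvature. Then $RE_3(R)$ has a finite positive limit as $R\to\infty$, and every sequence $(v_k)$ of asymptotic minimizers of depth $3$ satisfies
\[
\os(v_k)\to0 .
\]
More precisely, every subsequence has a further subsequence along which
\[
v_k=u_-+A\,G(s,R_kr)+o(1)\quad\text{uniformly in the tube},
\]
where $G=G^*$. For each $s$, the function $G(s,\cdot)$ is nondecreasing with limits $0$ and $1$, convex for $z\le0$, and concave for $z\ge0$.
\end{theorem}

\begin{proof}
By \eqref{order}, Lemma~\ref{lem:compact} applies to any subsequence and gives a limit profile $G$. Along the resulting subsequence, Theorem~\ref{thm:recovery} and Lemma~\ref{lem:obst} yield
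\[
\cE(G)\le\liminf R_k\cL(v_k)\le\limsup R_k\cL(v_k)\le\limsup_{R\to\infty}RE_3(R)\le\cE(G^*)\le\cE(G).
\]
All of these are equalities. Thus $G=G^*$ and \eqref{unif} holds. The shape of $G$ is given by Lemma~\ref{lem:obst}. Since $0\le G\le1$ and the initial subsequence was arbitrary, $\os(v_k)\to0$. Finally, asymptotic minimizers exist for every sequence $R_k\to\infty$, so the equalities show that $RE_3(R)$ converges. Its limit is finite and positive by \eqref{order}.
\end{proof}

\begin{remark}
The theorem covers finite architectures and penalized training. For each $R$, all sufficiently wide three-layer architectures contain a network of path norm at most $R$ with $\cL\le E_3(R)+R^{-2}$. Constrained minimizers over these architectures are therefore asymptotic minimizers. Similarly, suppose that $v_\lambda$ minimizes $\cL+\lambda\cdot(\text{path norm})$ over all three-layer networks up to an error $\lambda^2$, and let $R_\lambda$ be its path norm. As $\lambda\to0$, \eqref{order} gives $R_\lambda\to\infty$, $R_\lambda\le C/\lambda$, and $\cL(v_\lambda)\le E_3(R_\lambda)+\lambda^2\le(1+C\lambda)E_3(R_\lambda)$.
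\end{remark}

\subsection{Two-layer networks}

For a function $\zeta$ near $I$, denote its trace and its transversal derivative by
\[
p_\zeta(s)=\zeta(X(s,0)),\qquad\kappa_\zeta(s)=\partial_r(\zeta\circ X)(s,0).
\]
A straight line cannot follow a curved interface for long. For this reason, a two-layer network of bounded norm is nearly affine across a thin layer.

\begin{lemma}\label{lem:affine}
Suppose that the curvature of $I$ does not vanish on a closed interval $S\subset[0,1]$. Then, for $\zeta\in\cM_2(1)$ and $0<h\le r_0$,
\[
\int_S\ \sup_{|r|\le h}\big|\zeta(X(s,r))-p_\zeta(s)-r\,\kappa_\zeta(s)\big|\,ds\le Ch^{3/2}.
\]
\end{lemma}

\begin{proof}
It suffices to take $\zeta=\sigma(\ell)$, with $\ell$ affine and $|\nabla\ell|=1$. On $S$ we have $|p_\ell'|+|p_\ell''|\ge c$ and $|p_\ell''|+|p_\ell'''|\le C$. So $S$ splits into a bounded number of intervals, on each of which $|p_\ell'|\ge c/4$ or $|p_\ell''|\ge c/4$. Hence the set where $|p_\ell|\le Ch$ has measure $O(h^{1/2})$. On this set the integrand is $O(h)$. Elsewhere $\ell(X(s,r))$ keeps its sign for $|r|\le h$, and the integrand is $O(h^2)$.
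\end{proof}

\begin{lemma}\label{lem:cost}
Let $W(s,r,z)$ be smooth on $Q\times\R$ and vanish for $|z|\ge2$. Then, for small $h$, the function $W(s,r,r/h)$, extended by zero to $\Omega$, satisfies $[W(s,r,r/h)]_2\le Ch^{-3/2}$.
\end{lemma}

\begin{proof}
We use the parabolic scaling familiar from curvelets \cite{CD}. A smooth partition of unity in $s$ at scale $h^{1/2}$ splits the function into $O(h^{-1/2})$ pieces, centered at points $X(s_i,0)$. Let $T_i$ take $\bx$ to the tangential and normal components of $\bx-X(s_i,0)$, divided by $h^{1/2}$ and $h$ respectively. In these variables the $i$th piece is supported in a fixed disc. On that disc, $(s-s_i)/h^{1/2}$ and $r/h$ have derivatives of each order bounded independently of $h$, since the tangential derivative of $r$ vanishes at the center. By Proposition~\ref{prop:norm}(c), each piece has $[\cdot]_2\le C/h$.
\end{proof}

The proof of the next theorem is a moment argument, in the spirit of the classical order barriers for monotone schemes. Without overshoot, the error has a positive first moment across the layer. Optimality excludes this because the exponent in Lemma~\ref{lem:cost} exceeds one.

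\begin{theorem}\label{thm:two}
Suppose that $I$ is not a line segment. Then $cR^{-2/3}\le E_2(R)\le CR^{-2/3}$ for large $R$. Moreover, there is $c_*>0$ such that every sequence $(v_k)$ of asymptotic minimizers of depth $2$ satisfies
\[
\liminf\os(v_k)\ge c_* .
\]
This overshoot occurs within distance $O(R_k^{-2/3})$ of $I$.
\end{theorem}

\begin{proof}
Put $\delta=R^{-2/3}$. Let $G(z)$ be smooth and equal to $H$ for $|z|\ge1$. Apply Lemma~\ref{lem:cost} to $u^G_h-u^G_{2h}$ and sum over dyadic scales. This gives $[u^G_h]_2\le Ch^{-3/2}$. For a large constant $C_0$, the function $\tilde u=u^G_{C_0\delta}$ therefore satisfies
\begin{equation}\label{utilde}
[\tilde u]_2\le R/2,\qquad\cL(\tilde u)\le C\delta .
\end{equation}

Choose $\psi\in C_c^\infty(-1,1)$ with $z\psi(z)\ge0$ and $\psi(z)=z$ for $|z|\le1/2$. Let $S$ be a closed interval of positive length on which the curvature does not vanish. For $v\in\cM_2(R)$, Lemma~\ref{lem:affine} gives
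\[
\Big|\int_S\int_\R v(X(s,hz))\,\psi''(z)\,dz\,ds\Big|\le CRh^{3/2}.
\]
With $u$ in place of $v$, the double integral equals $-\int_SA(s)\,ds+O(h)$. Take $h=c_0\delta$ with a small constant $c_0\le1$. Since $\psi''=0$ for $|z|\le1/2$, the integral of $|w-H|$ over $h/2\le|r|\le h$ is at least $c\delta$. Consequently
\begin{equation}\label{moment}
\cL(v)\ge c\delta,\qquad\iint_{|r|\le\delta}|r|\,|w-H|\,ds\,dr\ge c_1\delta^2 .
\end{equation}
Together with \eqref{utilde}, this proves the bounds on $E_2(R)$.

Now let $v=v_k$ and $R=R_k$. Write $\cL(v)=\cB(u-v,u-v)$, where $\cB$ is the bilinear form of the LS functional. The function
\[
\phi(s,r)=\frac1{a_0(r)}+\int_0^s\frac{1-s'}{a(s',r)}\,ds'
\]
satisfies $J_r(\phi(\cdot,r),e)=\int_0^1e\,ds$ for all $e\in H^1(0,1)$. Fix $K\ge2$, and put $W=A\,\phi\,\psi(r/(K\delta))$. Let $\varepsilon_k$ be the maximum of $\dist(w,[0,1])$ over $|r|\le K\delta$. On that set, $(H-w)\operatorname{sgn}r\ge|w-H|-2\varepsilon_k$. By \eqref{moment},
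\begin{equation}\label{below}
\cB(u-v,W)=\iint(H-w)\,\psi\Big(\frac r{K\delta}\Big)\,ds\,dr\ge\delta\Big(\frac{c_1}K-CK\varepsilon_k\Big).
\end{equation}

By Lemma~\ref{lem:cost}, $[W]_2\le CK^{-3/2}R$. So $v'=\tilde u+c_2K^{3/2}W$ has $[v']_2\le R$, for a constant $c_2>0$ independent of $K$. For $0<t<1$, convexity of the constraint gives
\[
E_2(R)\le\cL\big(v+t(v'-v)\big)\le\cL(v)-2t\,\cB(u-v,v'-v)+C_Kt^2\delta .
\]
Letting $k\to\infty$ and then $t\to0$, we find $\limsup\delta^{-1}\cB(u-v,v'-v)\le0$. By \eqref{utilde} and the Cauchy--Schwarz inequality, $|\cB(u-v,v-\tilde u)|\le C\delta$. Hence
\[
\limsup\delta^{-1}\cB(u-v,W)\le CK^{-3/2},
\]
with $C$ independent of $K$. Choose $K$ so large that $CK^{-3/2}\le c_1/(2K)$. Then \eqref{below} gives $\liminf\varepsilon_k\ge c/K^2$.
\end{proof}

\subsection{Other interfaces}

For parallel flow the Lipschitz bound is attained, and the profile is explicit.

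\begin{theorem}\label{thm:straight}
Suppose that $\gamma\ge0$ and that $X(s,r)=(ls,r)$ in suitable Cartesian coordinates, for some $l>0$. Let $\bx_0=X(0,0)$, $A_0=A(0)$, and $L\ge3$. Then
\[
\lim_{R\to\infty}RE_L(R)=\frac{|\bb(\bx_0)|\,A_0^3}{12}.
\]
Every sequence of asymptotic minimizers of depth $L$ satisfies \eqref{unif} with the ramp $G_0(z)=\min\{1,\sigma(1/2+z/A_0)\}$. In particular, $\os(v_k)\to0$.
\end{theorem}

\begin{proof}
Here $a_0(0)=|\bb(\bx_0)|A_0^2$, so $\cE(G_0)$ is the stated constant. Since members of $\cM_L(R)$ are $R$-Lipschitz, every limit profile has $M(0)\le1/A_0$. Thus, for $z>0$,
\[
(1-G(0,z))^2+G(0,-z)^2\ge2\,\sigma(1/2-z/A_0)^2 .
\]
It follows that $\cE(G)\ge\cE(G_0)$. Equality requires $G(0,\cdot)=G_0$ and $\partial_sG=0$.

Let $0<t<A_0$. Since $\gamma\ge0$, $A(s)\le A_0$, and we can choose $\chi$ with $\chi A\le(1+t)A_0$. Let $\Phi$ be smooth and convex, with $\Phi(y)=\sigma(1+y/A_0)$ for $|y+A_0|\ge t$. Let $\Phi_1$ be smooth and convex, zero for $y\le0$, and of slope one for $y\ge1$. The function
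\[
F(\bx,y)=\chi A\,\Phi(y)+(1+t-\chi A/A_0)\,\Phi_1(y)
\]
is convex in $y$, and its slope increases from $0$ to $1+t$. Apply Lemma~\ref{lem:split} with $m=1+2t$ and $\zeta=-\sigma(A_0/2-r/\delta)\le0$. This gives $[u^{G^t}_\delta]_3\le(1+2t)/\delta+C_t$ for the profile $G^t(z)=\Phi(\min\{z-A_0/2,0\})$. By \eqref{layer}, letting $\delta\to0$ and then $t\to0$ yields $\limsup RE_L(R)\le\cE(G_0)$. Lemma~\ref{lem:compact} now finishes the proof, as for Theorem~\ref{thm:three}.
\end{proof}

For an interface of arbitrary shape we have a weaker statement. Its proof borrows the idea, used for calibration in \cite{BGHKN}, that slightly enlarging a network can improve the optimal loss substantially only a few times.

\begin{theorem}\label{thm:most}
Let $R$ be large, $n\ge1$, and $0\le\varepsilon\le1$. For $3\le L\le n+2$, let $v_L\in\cM_L(R)$ satisfy $\cL(v_L)\le(1+\varepsilon)E_L(R)$. Then, with $C$ depending only on the problem,
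\[
\frac1n\sum_{L=3}^{n+2}\os(v_L)^3\le C\Big(\frac1n+\frac1R+\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
Truncate $v=v_L$ between the smooth functions $\hat u$ and $\hat u+\chi A$:
\[
\tilde v=\hat u+\sigma\big(\chi A-\sigma(\hat u+\chi A-v)\big),\qquad[\tilde v]_{L+2}\le R+C_1 .
\]
Outside the tube, $\tilde v=u$. Inside it, $\tilde w(\cdot,r)$ is the truncation of $w(\cdot,r)$ to a subinterval of $[0,1]$ that contains $H(r)$. Hence $J_r(w-H)\ge J_r(\tilde w-H)+J_r(w-\tilde w)$ and $|w-\tilde w|\ge\dist(w,[0,1])$. By \eqref{sup} and \eqref{lip},
\[
c\,\os(v)^3/R\le\cL(v)-\cL(\tilde v)\le(1+\varepsilon)E_L(R)-E_{L+2}(R+C_1).
\]
The function $E_{L+2}$ is convex, so
\[
E_{L+2}(R)-E_{L+2}(R+C_1)\le2C_1E_{L+2}(R/2)/R\le C/R^2 .
\]
Sum over $L$. The differences $E_L(R)-E_{L+2}(R)$ telescope to at most $C/R$ by \eqref{order}.
\end{proof}

\section{Test problems}\label{sec:test}

We apply the theorems to four of the six problems in \cite[Section~4]{CCL}. All four have $\Omega=(0,1)^2$ and $\gamma=1$. The statements below are consequences of Section~\ref{sec:est}; no new computations are reported.

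\subsection{Problems with a constant advection velocity field}

The first three problems have $\bb=(0,1)$ and the interface $x=1/2$. We take $X(s,r)=(1/2+r,s)$. The jump is $A(s)=A_0e^{-s}$, with $A_0=1$, $2$, and $1$ respectively. By Theorem~\ref{thm:straight}, for every $L\ge3$ the quantity $RE_L(R)$ tends to $1/12$, $2/3$, and $1/12$. Asymptotic minimizers join the two branches of the solution by a linear ramp of width $A_0/R$, up to a uniformly vanishing error. The width is set by the jump at the inflow boundary and stays constant as the jump decays.

\subsection{A problem with a variable advection velocity field}

The fifth problem has $\bb=(1,2x)$ and the interface $y=x^2+1/5$. It lies outside the analysis of \cite{CCL}. Assumption~\ref{ass} holds with $r_0=1/10$ and
\[
X(s,r)=\Big(s\sqrt{\tfrac45-r},\ s^2\big(\tfrac45-r\big)+\tfrac15+r\Big),\qquad u_-=(y-x^2)e^{-x},\qquad A=2e^{-x}.
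\]
Both Theorem~\ref{thm:three} and Theorem~\ref{thm:two} apply. Three-layer asymptotic minimizers have $\cL$ of order $R^{-1}$ and vanishing overshoot. Two-layer ones have $\cL$ of order $R^{-2/3}$ and a persistent overshoot, however wide they are.

\section{Conclusion}\label{sec:concl}

For the planar LSNN method with a path-norm constraint and free widths, we proved that asymptotic minimizers with three layers have no Gibbs phenomenon along a graph with nonvanishing curvature. Those with two layers have it along every smooth interface that is not straight. Both results allow variable advection and non-constant jumps.

The results concern near-optimal networks for the exact functional. They do not analyze quadrature, the widths used in practice, or the output of a particular optimizer. Interfaces with corners, and problems in three dimensions, are not covered. For interfaces with inflection points, and for a curved interface at depths above three, we have only the averaged bound of Theorem~\ref{thm:most}. The construction in the Appendix uses that a line meets the interface at most twice. It also uses the convexity of $\cM_3(R)$, so it does not apply as it stands to a bound on the sum of the squared weights of a three-layer network.

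\appendix
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
\section*{Appendix. The proof of Theorem~\ref{thm:recovery}}

Let $G$ be the limit profile of $v_k\in\cM_3(R_k)$, and put $\delta_k=1/R_k$. By \eqref{rec}, suppressing the dependence on $k$,
\begin{equation}\label{repr}
v_k=c_0+R_k\sum_j\pm\,\pi_j\,\sigma(\zeta_j),\qquad\pi_j\ge0,\quad\sum_j\pi_j\le1,\quad\zeta_j\in\cM_2(1).
\end{equation}
Write $p_j=p_{\zeta_j}$ and $\kappa_j=\kappa_{\zeta_j}$. Extend $\varphi$ smoothly to $\R$ with $c\le\varphi''\le C$, and put $P(s)=(s,\varphi(s))$. Extend the transversal vector $\bm m(s)=\partial_rX(s,0)$ smoothly as well. Then $p_\zeta=\zeta\circ P$ and $\kappa_\zeta=\bm m\cdot(\nabla\zeta\circ P)$ make sense on $\R$. A line meets the extended curve at most twice. Hence, for $\zeta\in\cM_2(1)$,
\begin{equation}\label{bv}
\sup|p_\zeta'|+\Var p_\zeta'+\sup|\kappa_\zeta|+\Var\kappa_\zeta\le C\quad\text{on }[-1,2].
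\end{equation}
Below, $t>0$ is a small parameter. Constants $C$ may depend on $G$, but not on $t$, $k$, or the scale $\theta$ introduced later.

The first lemma shows that the slope of $G$ is paid for by the neurons that nearly vanish on $I$. Define
\[
\Lambda_k(s)=\sum_j\pi_j\,|\kappa_j(s)|\,\mathbf 1\big\{|p_j(s)|\le\delta_k^{1/2}\big\}.
\]

\begin{lemma}\label{lem:budget}
For every continuous $\omega\ge0$ on $[0,1]$,
\[
\int_0^12AM\,\omega\,ds\le\liminf_{k\to\infty}\int_0^1\Lambda_k\,\omega\,ds .
\]
\end{lemma}

\begin{proof}
By separability, there are $\psi_1=0,\psi_2,\ldots\in C_c^\infty(\R)$ with $|\psi_i|\le1$ such that $\Var q'=\sup_i\int q\,\psi_i''$ for every Lipschitz function $q$ on $\R$. Fix $n$, let $[-K,K]$ contain the supports of $\psi_1,\dots,\psi_n$, and set
\[
V_k(s)=\max_{i\le n}\int_\R v_k(X(s,\delta_kz))\,\psi_i''(z)\,dz .
\]
Then $V_k(s)\to A(s)\max_{i\le n}\int G(s,z)\psi_i''(z)\,dz$ uniformly. In \eqref{repr}, replace $\zeta_j(X(s,\delta_kz))$ by $p_j+\delta_kz\kappa_j$. By Lemma~\ref{lem:affine}, this changes $V_k$ by $O(\delta_k^{1/2})$ in $L^1(0,1)$. Two integrations by parts give
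\[
\Big|\int_\R\sigma\big(p_j/\delta_k+z\kappa_j\big)\,\psi_i''(z)\,dz\Big|\le|\kappa_j|\,\mathbf 1\big\{|p_j|\le K\delta_k|\kappa_j|\big\}.
\]
By \eqref{bv}, $K\delta_k|\kappa_j|\le\delta_k^{1/2}$ for large $k$. So $V_k\le\Lambda_k+o(1)$, with an error that tends to zero in $L^1$. Multiply by $\omega$, integrate, and let first $k$ and then $n$ tend to infinity. This proves the inequality with $\Var\partial_zG(s,\cdot)$ in place of $2M(s)$. Finally, $G(s,\cdot)$ is bounded. If its derivative has finite variation, that derivative tends to zero at both ends, and so $\Var\partial_zG(s,\cdot)\ge2M(s)$.
\end{proof}

The set on which a neuron nearly vanishes may be very irregular. The next lemma will show that, at a suitable scale, most of it lies in intervals where the trace is flat to second order. For a dyadic number $\theta\le1/8$, put
\begin{align*}
Z_j&=\{s\in[0,1]:\ |p_j|<t\theta^2\text{ on }[s-4\theta,s+4\theta]\},\\
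D_j&=\{s\in[0,1]\setminus Z_j:\ |p_j(s)|\le\delta_k^{1/2}\},\\
Y_j&=\{s\in[-1,2]:\ t\theta^2/2<|p_j(s)|<t\theta^2\}.
\end{align*}

\begin{lemma}\label{lem:contact}
For fixed small $t$ and all large $k$, there is a dyadic $\theta\le t^2$ such that $\sum_j\pi_j|D_j|\le Ct^2$.
\end{lemma}

\begin{proof}
Consider the $\lceil t^{-5}\rceil$ largest dyadic numbers $\theta\le t^2$. Take $k$ so large that $\delta_k^{1/2}\le t^2\theta^2$ for all of them. Given $\theta$, divide $[0,1]$ into intervals $U$ of length $\theta$, and let $U^*$ be the concentric interval of length $9\theta$. There are three kinds of intervals $U$ that meet $D_j$.

First, those with $\Var_{U^*}p_j'>\theta/t^2$ have total length at most $Ct^2$, by \eqref{bv}.

Second, suppose that $\Var_{U^*}p_j'\le\theta/t^2$ and $\sup_{U^*}|p_j'|>2\theta/t^2$. Then $p_j$ is monotone on $U$ with $|p_j'|\ge\theta$, so $|D_j\cap U|\le2\delta_k^{1/2}/\theta\le2t^2|U|$.

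In the remaining case, $|p_j'|\le2\theta/t^2$ on $U^*$. There $|p_j|$ takes a value below $t\theta^2/2$ and a value of at least $t\theta^2$. Hence $|Y_j\cap U^*|\ge t^3|U|/4$.

Altogether, $|D_j|\le Ct^2+Ct^{-3}|Y_j|$. For fixed $j$, the sets $Y_j$ belonging to different $\theta$ are disjoint. So one of the chosen values of $\theta$ has $\sum_j\pi_j|Y_j|\le3t^5$.
\end{proof}

A small exceptional set cannot simply be discarded. The functional $J_0$ controls point values, so the slope must be available at every $s$. We will spread the exceptional set out by sliding the neurons along $I$ and averaging.

Fix $\chi_0\in C_c^\infty(-1,2)$ equal to one on $[-1/2,3/2]$. For $|\xi|\le t$, put
\[
\tau_\xi(s)=s+\chi_0(s)\big(t(1-2s)+\xi\big).
\]
This is a diffeomorphism of $\R$ with $\|\tau_\xi-\mathrm{id}\|_{C^2}\le Ct$. It maps $[0,1]$ affinely onto $[t+\xi,1-t+\xi]\subset[0,1]$. Let $\eta_\theta\ge0$ be a standard mollifier supported in $[-\theta,\theta]$, and write
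\[
q^\theta=q*\eta_\theta,\qquad\overline q(s)=\int q(\tau_\xi(s))\,\eta_{t/2}(\xi)\,d\xi .
\]
On $[0,1]$, the function $\overline q$ is smooth and satisfies $|\overline q|\le Ct^{-1}\|q\|_{L^1(0,1)}$.

\begin{lemma}\label{lem:slide}
Let $\zeta\in\cM_2(1)$, $|\xi|\le t/2$, and $0<\theta\le t/2$. There is a Lipschitz function $\tilde\zeta$, smooth near $I$, such that $[\tilde\zeta]_2\le1+Ct$ and, on $[0,1]$,
\[
p_{\tilde\zeta}=p_\zeta^\theta\circ\tau_\xi,\qquad\big|\kappa_{\tilde\zeta}-\kappa_\zeta^\theta\circ\tau_\xi\big|\le Ct .
\]
\end{lemma}

\begin{proof}
By linearity it suffices to treat $\zeta=\sigma(\ell)$, with $\ell$ affine and $|\nabla\ell|=1$. Suppose first that $p_\ell$ changes sign on $\R$. Then either the line $\ell=0$ is vertical and $p_\ell$ has one simple zero, or it is a chord and $p_\ell$ has two simple zeros.

Move each zero $s_i$ to $\tau_\xi^{-1}(s_i)$. Let $\ell^\xi$ be the affine function with unit gradient that vanishes on the corresponding vertical line or chord, with the same orientation as $\ell$. It depends smoothly on $\xi$, and $\ell^\xi(P(s))$ has the sign of $\ell(P(\tau_\xi(s)))$ for every $s$. The slope of a chord, $\int_0^1\varphi'(s_1+\alpha(s_2-s_1))\,d\alpha$, is a Lipschitz function of $(s_1,s_2)\in\R^2$. Hence $|\nabla\ell^\xi-\nabla\ell|\le Ct$, uniformly in $\ell$. It follows that
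\begin{equation}\label{kap}
\big|\kappa_{\sigma(\ell^\xi)}-\kappa_\zeta\circ\tau_\xi\big|\le Ct\quad\text{on $[0,1]$, away from the zeros}.
\end{equation}
The continuous function $d_\xi=p_{\sigma(\ell^\xi)}-p_\zeta\circ\tau_\xi$ has derivative
\[
d_\xi'=\mathbf 1\{\ell^\xi\circ P>0\}\,\big(\nabla\ell^\xi\cdot P'-\nabla\ell\cdot(P\circ\tau_\xi)'\big).
\]
The indicator has at most two jumps, and the second factor is $O(t)$ in $C^1$ on bounded intervals. By Proposition~\ref{prop:norm}(b), the function $\bx=(x_1,x_2)\mapsto d_\xi(x_1)$ has $[\cdot]_2\le Ct$. Define
\[
\tilde\zeta(\bx)=\int\sigma\big(\ell^{\xi-y}(\bx)\big)\,\eta_\theta(y)\,dy-\int d_{\xi-y}(x_1)\,\eta_\theta(y)\,dy .
\]
Then $[\tilde\zeta]_2\le1+Ct$. Since $\tau_{\xi-y}=\tau_\xi-y$ near $[0,1]$, the trace is as claimed. The bound on $\kappa_{\tilde\zeta}$ follows from \eqref{kap} and $|d'_{\xi-y}|\le Ct$.

To check smoothness, let $s\in[0,1]$ and suppose that $\ell^{\xi}(P(s))=0$ for some $|\xi|\le t$. Differentiating the identity $\ell^\xi(P(\tau_\xi^{-1}(s_i)))=0$ gives
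\[
\partial_\xi\ell^\xi(P(s))=(\ell^\xi\circ P)'(s)/(1-2t)\ne0 .
\]
By the implicit function theorem, for $\bx$ near $P(s)$ the first term of $\tilde\zeta$ is a sum of integrals of a smooth function over intervals with smooth endpoints. So it is smooth near $I$. The second term is the difference between the trace of the first and $p_\zeta^\theta\circ\tau_\xi$, so it is smooth for $x_1$ near $[0,1]$.

If $p_\ell\le0$ on $\R$, take $\tilde\zeta=0$. If $p_\ell\ge0$ on $\R$, use the same formulas with $\ell$ in place of every $\sigma(\ell^\xi)$.
\end{proof}

We now combine the three lemmas.

\begin{lemma}\label{lem:cover}
For every small $t$ there are finitely many Lipschitz functions $h_i$, numbers $\mu_i\ge0$ with $\sum_i\mu_i\le1$, and smooth functions $\lambda_i\ge0$ on $\R$, such that
\begin{enumerate}
\item[(i)] $h_i$ is smooth near $I$ and $[h_i]_2\le1+Ct$;
\item[(ii)] $p_{h_i}=0$ and $|\kappa_{h_i}|>\lambda_i$ on $[0,1]\cap\supp\lambda_i$;
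\item[(iii)] $\sum_i\mu_i\lambda_i\ge2A\overline M-Ct$ everywhere on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$. Lemma~\ref{lem:budget} gives $\liminf_k\overline{\Lambda_k}(s)\ge2\overline{AM}(s)$ for each $s\in[0,1]$. The functions $\overline{\Lambda_k}$ are equicontinuous, because $\Lambda_k\le C$. Also $|\overline{AM}-A\overline M|\le Ct$. So, for all large $k$,
\begin{equation}\label{avg}
\overline{\Lambda_k}\ge2A\overline M-Ct\quad\text{on }[0,1].
\end{equation}
Fix one such $k$, large enough for Lemma~\ref{lem:contact}, and let $\theta$ be given by that lemma.

Within distance $3\theta$ of $Z_j$, the derivative of $p_j^\theta$ of order $n\le2$ is bounded by $Ct\theta^{2-n}$. Let $\chi_j$ be a smooth cutoff equal to one within distance $\theta$ of $Z_j$ and zero beyond distance $3\theta$, with $|\chi_j^{(n)}|\le C\theta^{-n}$. Then $q_j=\chi_jp_j^\theta$ has $\|q_j\|_{C^2}\le Ct$. For $|\xi|\le t/2$, apply Lemma~\ref{lem:slide} to $\zeta_j$, and put
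\[
h_{j,\xi}(\bx)=\tilde\zeta_j(\bx)-q_j(\tau_\xi(x_1)).
\]
This function satisfies (i). Its trace vanishes at every $s\in[0,1]$ with $\dist(\tau_\xi(s),Z_j)\le\theta$. Moreover, $|\kappa_{h_{j,\xi}}-\kappa_j^\theta\circ\tau_\xi|\le C_1t$ on $[0,1]$ for a constant $C_1$.

Choose a smooth $\nu_j\ge0$, supported within distance $\theta$ of $Z_j$, such that
\[
\nu_j<|\kappa_j^\theta|-C_1t\ \text{ on }\supp\nu_j,\qquad\nu_j\ge|\kappa_j^\theta|-(C_1+2)t\ \text{ on }Z_j .
\]
For example, multiply a cutoff by $\varrho(|\kappa_j^\theta|-C_1t)$, where $\varrho\ge0$ is smooth, vanishes on $(-\infty,t]$, and satisfies $y-2t\le\varrho(y)<y$ for $y>0$. Then (ii) holds for $h_{j,\xi}$ and $\lambda_{j,\xi}=\nu_j\circ\tau_\xi$.

A point of $[0,1]$ with $|p_j|\le\delta_k^{1/2}$ lies in $Z_j$ or in $D_j$. Hence $\nu=\sum_j\pi_j\nu_j$ satisfies
\[
\nu\ge\Lambda_k-Ct-\sum_j\pi_j\big(|\kappa_j-\kappa_j^\theta|+|\kappa_j|\mathbf 1_{D_j}\big)\quad\text{on }[0,1].
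\]
By \eqref{bv} and Lemma~\ref{lem:contact}, the last sum has $L^1$ norm at most $C\theta+Ct^2\le Ct^2$. Averaging and using \eqref{avg}, we get $\overline\nu\ge2A\overline M-Ct$ on $[0,1]$. Since $\nu$ is continuous, $\overline\nu$ is uniformly within $t$ of a finite convex combination $\sum_n\alpha_n\,\nu\circ\tau_{\xi_n}$ with $|\xi_n|\le t/2$. Take $i=(j,n)$, $\mu_i=\pi_j\alpha_n$, $h_i=h_{j,\xi_n}$, and $\lambda_i=\lambda_{j,\xi_n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We first regularize $G^*$. Let $G^\circ$ be the profile obtained by replacing $e_z$ with $\sigma(e_z-t)/(1-2t)$. By Lemma~\ref{lem:obst}, it equals $H$ for large $|z|$. Its $z$-derivative is nonnegative, increases up to $z=0$, and then decreases. Therefore
\[
\Var\partial_zG^\circ(s,\cdot)\le\frac{2M(s)}{1-2t},\qquad\cE(G^\circ)\le\frac{\cE(G^*)}{(1-2t)^2}.
\]
Let $G^t$ be obtained from $G^\circ$ by the average $q\mapsto\overline q$ in $s$ and by convolution with $\eta_t$ in $z$. It is smooth, equals $H$ for large $|z|$, and satisfies
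\begin{equation}\label{Gt}
\int_\R|\partial_z^2G^t(s,z)|\,dz\le\frac{2\overline M(s)}{1-2t},\qquad\cE(G^t)\le\cE(G^*)+Ct^{1/2}.
\end{equation}
For the energy bound, note that $|e(\tau_\xi(0))-e(0)|^2\le CtJ_0(e)$. This gives $J_0(e\circ\tau_\xi)\le(1+Ct^{1/2})J_0(e)$. The bound then follows from the convexity of $J_0$, the triangle inequality for $\cE^{1/2}$, and $\|H*\eta_t-H\|_{L^2}\le Ct^{1/2}$.

Take $h_i$, $\mu_i$, and $\lambda_i$ from Lemma~\ref{lem:cover}, and put $\lambda=\sum_i\mu_i\lambda_i$. Since $M\ge c>0$, property (iii) and \eqref{Gt} show that $\lambda>0$ on $[0,1]$ for small $t$, and that
\begin{equation}\label{fits}
A(s)\int_\R|\partial_z^2G^t(s,z)|\,dz<(1+C_2t)\,\lambda(s)\qquad(0\le s\le1).
\end{equation}
The function $k_i(s,r)=\big(h_i(X(s,r))-p_{h_i}(s)\big)/r$ is smooth near $I$, and $k_i(s,0)=\kappa_{h_i}(s)$. Choose the support of $\chi$ so small that $|k_i|>\lambda_i$ whenever $s\in[0,1]\cap\supp\lambda_i$ and $r\in\supp\chi$. Shrinking it further, we may assume that \eqref{fits} holds with $A(s,r)$ in place of $A(s)$ for $r\in\supp\chi$. Define
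\[
F_i(\bx,y)=\chi(r)\,A(s,r)\,\frac{\lambda_i(s)}{\lambda(s)}\,G^t\Big(s,\frac y{k_i(s,r)}\Big),
\]
extended by zero where $\chi\lambda_i=0$ and outside the tube. This function is smooth, is independent of $y$ for large positive $y$ and for large negative $y$, and has $\int|\partial_y^2F_i|\,dy<1+C_2t$.

By (ii), $h_i=k_ir$ wherever $\chi\lambda_i\ne0$. Hence
\[
\hat u+\sum_i\mu_iF_i\big(\bx,h_i(\bx)/\delta\big)=\hat u+\chi A\,G^t(s,r/\delta)=u^{G^t}_\delta .
\]
Lemma~\ref{lem:split} and (i) give $[u^{G^t}_\delta]_3\le(1+C_3t)/\delta+C_t$, where $C_t$ does not depend on $\delta$. For large $R$, choose $\delta=(1+C_3t)/(R-C_t)$. By \eqref{layer} and \eqref{Gt},
\[
\limsup_{R\to\infty}RE_3(R)\le(1+C_3t)\big(\cE(G^*)+Ct^{1/2}\big).
\]
Letting $t\to0$ completes the proof.
\end{proof}

\end{document}
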